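# The Price of Approximate Optimization in Bilateral Trade with Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Mao, Sivan, Wang, and Wu (2025) let one trader set the price from adaptively collected samples. They show that if she earns a $c$-fraction of her best empirical utility, then delegating to the better side gives an $O(1/c)$-approximation to the first-best gains from trade. We study how far the dependence on $c$ can be improved.

Consider any mechanism in which the sampling trader picks a plan from a finite (or suitably compact) menu before hearing from the other trader. For every $c<1$, its worst-case ratio is at least $\ln(1/c)/(1-c)$. This holds even if the designer knows the priors, has unlimited subsidies, and dictates the other trader's strategy. For delegation with a restricted list of prices, the lower bound doubles.

Both bounds are sharp as $c\to0$. A price list chosen from the priors achieves the ratio $(2+o(1))\ln(1/c)$, and adding a vanishing subsidy achieves $(1+o(1))\ln(1/c)$. A designer who has only samples, in a number depending on the instance, still achieves $O(\log(1/c))$. A list chosen without data cannot beat $1/(2c)$.

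## 1 Introduction

### 1.1 Delegated Pricing from Samples

In bilateral trade, a seller with private cost $s$ faces a buyer with an independent private value $b$. Trading whenever $b>s$ would create the *first-best* gains from trade, $\mathbb E[(b-s)_+]$. Myerson and Satterthwaite [MS83] showed that incentives, voluntary participation and budget balance generally rule this out. A constant fraction can be recovered by letting the better of the two sides make a take-it-or-leave-it offer [DMSW22, Fei22].

Deng, Mao, Sivan, Wang, and Wu [DMS+25] proved that this guarantee survives a much weaker assumption on the proposer. She may draw samples of the other side's type, stop adaptively, and post any price whose empirical utility is positive and at least $c$ times the best. They call such behavior *$c$-EO* and prove an approximation ratio of $25.2/c$. Combining their Theorem 3.3 with the profit inequality of Bei, Wu, and Zhou [BWZ26] gives $8e/c$.

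### 1.2 The Cost of Approximate Optimization

Under these guarantees, a proposer who settles for a $c$-fraction of her own utility reduces the surplus of the market in the same proportion. With unrestricted prices, this loss really occurs. A designer has other options, however. It can forbid prices, offer lotteries, charge fees or pay subsidies. This leads to our question.

> What fraction of the first best can a mechanism guarantee against every $c$-EO behavior?

### 1.3 Our Results

We answer the question, asymptotically as $c\to0$, for *one-leader mechanisms*. In these, the sampling trader commits to a plan before learning anything about the other trader's type, and her menu satisfies a mild compactness condition (Definition 2.1). The class includes every finite simultaneous-move mechanism, with the other trader's strategy held fixed. We also study *price lists*, where the proposer must take her offer from a set announced by the designer.

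The table gives bounds on the worst-case ratio of the first best to the gains from trade, for $c<1$.

| Mechanism | Lower bound | Upper bound |
|---|---|---|
| Price list chosen without data (includes unrestricted pricing) | $\frac1{2c}$ | $8e/c$ (known) |
| Price list chosen from enough samples | $\frac{2\ln(1/c)}{1-c}$ | $O(\log(2/c))$ |
| Price list chosen from the priors | $\frac{2\ln(1/c)}{1-c}$ | $(2+o(1))\ln(1/c)$ |
| One-leader mechanism, subsidies allowed | $\frac{\ln(1/c)}{1-c}$ | $(1+o(1))\ln(1/c)$ |

Thus restricting prices improves the dependence on $c$ exponentially, and no one-leader mechanism does asymptotically better by more than a factor of two.

The last lower bound does not use budget balance, so its cause differs from that of the Myerson–Satterthwaite theorem. It comes from the following observation.

> Whatever the menu, buyers whose optimal trade probabilities are within a factor of nearly $1/c$ can all choose the same plan. So can sellers whose optimal expected payments are within such a factor.

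We construct one pair of power-law distributions on which either kind of pooling destroys all but a logarithmic fraction of the surplus.

The upper bounds reduce to a problem about the random interval $[s,b]$, weighted by its length. We find a set of prices that hits about a $1/L$ fraction of the intervals, while hitting only an $O(e^{-L})$ fraction twice. The set comes from a symmetric Nash equilibrium of an auxiliary game.

Three questions are left open. We do not determine the best constant at $c=1$. We do not decide whether budget-balanced mechanisms other than price lists can remove the factor of two. Our lower bound also does not cover multi-round protocols in which approximate optimality is required separately at every move.

### 1.4 Further Related Work

**Bilateral Trade.** With exact optimizers, the best budget-balanced mechanism has worst-case ratio exactly $2$ [LQRW26]. The random-offerer mechanism has ratio at most $e$ [BWZ26] and strictly more than $2$ [BDK21, Jo26]. Those lower-bound examples use equal-revenue distributions, as does our Section 4.3.

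Closest in technique is the work on a single fixed price. Its ratio is $\Theta(\log(1/r))$ for small $r=\Pr[b\ge s]$ [BD21, CGK+17]. We borrow two ideas from that work: hard instances spread the surplus evenly over many scales, and good prices are spaced geometrically in quantile. Our bounds do not depend on $r$, and our lower bound must handle arbitrary menus.

**Samples and Approximate Optimization.** Shi, Liu, and Wan [SLW26] study a designer who learns a second-best mechanism from samples. Balseiro, Besbes, and Castro [BBC21] study how a monopolist gains from a small additive relaxation of incentive constraints. Here the relaxation is multiplicative and is resolved against the designer. Restricting an agent's choices is the theme of delegation theory [Hol84], and price grids have been studied as tick sizes in financial markets [AK98].

## 2 Preliminaries

### 2.1 Bilateral Trade

The cost $s$ and the value $b$ are independent. Write $F(x)=\Pr[s\le x]$ and $G(x)=\Pr[b\ge x]$. The gains from trade of a mechanism are $\mathtt{GFT}=\mathbb E[(b-s)\,\mathbb I[\text{trade}]]$. The first best is
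$$\mathtt{FB}=\mathbb E[(b-s)_+]=\int F(x)G(x)\,dx,$$
which we assume to be positive and finite.

A *price list* is a closed set $P\subseteq\mathbb R$. The proposer posts a price in $P$ or walks away. The other trader accepts exactly when accepting gives nonnegative utility. This mechanism is budget balanced, and $P=\mathbb R$ is the setting of [DMS+25]. We write $\mathtt{Seller}(P)$ and $\mathtt{Buyer}(P)$ for the gains from trade under the two choices of proposer.

**Definition 2.1 (One-leader mechanism).** Possibly using public randomness, the designer names one trader the *leader* and gives her a menu of plans. She picks a plan before learning anything about the type $t$ of the other trader, the *follower*. The designer also prescribes the follower's strategy.

A plan $\pi$ therefore determines a trade probability $q_\pi(t)$ and an integrable transfer $m_\pi(t)$, which a seller receives and a buyer pays. One plan is to walk away, with $q_\pi=m_\pi=0$. There is no budget constraint, and no incentive constraint for the follower.

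We require the menu to be *tame*: the set of pairs $(\mathbb E q_\pi,\mathbb E m_\pi)$ is compact, and the sample averages of $q_\pi$ and $m_\pi$ almost surely converge to their means uniformly in $\pi$. Every finite menu is tame.

### 2.2 The Leader's Behavior

**Definition 2.2 ($c$-EO).** Let $c\in(0,1]$. The leader, or proposer, draws i.i.d. samples of the other trader's type and stops at an almost surely finite, adaptively chosen time. She then takes a plan whose empirical utility is positive and at least $c$ times that of every plan. A type for which no plan has positive expected utility is exempt, and takes any plan of expected utility zero.

For $P=\mathbb R$, this is Definitions 2.1 and 2.2 of [DMS+25], which also set the exempt types aside. As there, a guarantee must hold for all $c$-EO strategies.

## 3 Main Results

Define
$$\rho(c)=\frac{1-c}{\ln(1/c)}\qquad\text{and}\qquad \Lambda(c)=\ln\frac1c+2\ln\Big(7+\ln\frac1c\Big)+5 .$$
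We begin with the lower bounds, which are proved in Section 4.

**Theorem 3.1.** *For every $c\in(0,1)$ and $\varepsilon>0$, there is an instance on which every one-leader mechanism admits a $c$-EO strategy with*
$$\mathtt{GFT}\le(\rho(c)+\varepsilon)\cdot\mathtt{FB}.$$

**Theorem 3.2.** *For every $c\in(0,1)$ and $\varepsilon>0$, there is an instance on which every price list $P$ admits $c$-EO strategies with*
$$\max(\mathtt{Seller}(P),\mathtt{Buyer}(P))\le(\rho(c)/2+\varepsilon)\cdot\mathtt{FB}.$$

For the upper bounds we need two more definitions. In the *$\delta$-subsidized* mechanism, the seller proposes from a list. When a sale occurs at price $p$, the designer pays her an extra $\delta\cdot\mathbb E[b-p\mid b\ge p]$. Also let
$$\mathtt{FB}_n=\int FG\,\big(1-(1-F)^n\big)\big(1-(1-G)^n\big)\,dx,$$
which increases to $\mathtt{FB}$ as $n\to\infty$.

**Theorem 3.3.** *Fix an instance and $c\in(0,1]$. The following guarantees hold for all $c$-EO strategies.*

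*(a) There is a finite list $P$ with $\mathtt{Seller}(P)+\mathtt{Buyer}(P)\ge \mathtt{FB}/\Lambda(c)$. Hence choosing the proposer by a fair coin gives ratio at most $2\Lambda(c)$.*

*(b) For every $\delta\in(0,1)$, there is a finite list on which the $\delta$-subsidized mechanism has $\mathtt{GFT}\ge(1-\delta)\,\mathtt{FB}/\Lambda(c\delta)$. Its expected subsidy is at most $\frac{\delta}{1-\delta}\mathtt{GFT}$.*

*(c) Let $k$ be the least integer $k\ge2$ with $2^k\ge256k/c$. From $c$ and $n$ samples of each distribution, one can compute a random list with the following property. If $\mathtt{FB}_n\ge\mathtt{FB}/2$, then a fair coin gives $\mathtt{GFT}\ge\mathtt{FB}/(32k)$ in expectation.*

The ratio in (a) is below $8e/c$ for every $c$, and it matches Theorem 3.2 up to an additive $O(\log\log(1/c))$ as $c\to0$. With $\delta=1/\ln(1/c)$, part (b) matches Theorem 3.1 to the same accuracy. The condition in (c) holds, for example, if two thirds of $\int FG$ comes from points where $\min(F,G)\ge3/n$.

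Some information about the instance is necessary. The next proposition is proved in Appendix A.

**Proposition 3.4.** *Let $c\in(0,1)$. Suppose the price list and the proposer are drawn from a distribution that does not depend on the instance. Then some instance and some $c$-EO strategies give $\mathtt{GFT}\le2c\cdot\mathtt{FB}$.*

The proof of Theorem 3.3 goes through a score for lists. For a finite list $P$, let $N=|P\cap[s,b]|$, with $N=0$ if $s>b$. Define
$$\Psi_c(P)=\mathbb E\Big[(b-s)\Big(N-\frac4c\,(N-1)_+\Big)\Big].$$
The score rewards one mutually acceptable price and penalizes each further one. We prove the next two lemmas in Section 5.

**Lemma 3.5.** *For every finite list $P$ and all $c$-EO strategies, $\mathtt{Seller}(P)+\mathtt{Buyer}(P)\ge\Psi_c(P)$. The $\delta$-subsidized mechanism has $\mathtt{GFT}\ge(1-\delta)\Psi_{c\delta}(P)$ and expected subsidy at most $\frac\delta{1-\delta}\mathtt{GFT}$.*

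**Lemma 3.6.** *Fix an instance and $c\in(0,1]$.*

*(i) Some finite list has $\Psi_c(P)\ge\mathtt{FB}/\Lambda(c)$.*

*(ii) With $k$ as above, a random list computed from $c$ and $n$ samples of each distribution has $\mathbb E\Psi_c(P)\ge\mathtt{FB}/(16k)$ whenever $\mathtt{FB}_n\ge\mathtt{FB}/2$.*

*Proof of Theorem 3.3.* Parts (a) and (c) combine the first claim of Lemma 3.5 with Lemma 3.6(i) and (ii), respectively. Part (b) combines the second claim with Lemma 3.6(i), applied with $c\delta$ in place of $c$. ∎

## 4 Pooling Forces a Logarithmic Loss

Throughout this section, fix $\gamma\in(c,1)$. We prove the bounds with $\rho(\gamma)$ in place of $\rho(c)$, which suffices because $\rho$ is continuous. There are three steps.

1. We show that every menu admits a $c$-EO strategy that pools types into a few intervals (Section 4.1).
2. We give an instance on which each interval contributes little, whichever side leads (Section 4.2).
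3. For price lists, we gain a factor of two by joining an instance to its mirror image (Section 4.3).

### 4.1 Structure of the Pooling Strategy

Let $M\subset[0,\infty)\times\mathbb R$ be compact and contain the origin. An agent of type $\theta\ge\theta_0>0$ gets utility $\theta a-d$ from $(a,d)\in M$. Let $V(\theta)\ge0$ be her optimal utility, and let $(a(\theta),d(\theta))$ be the maximizer with the largest $a$.

The function $a(\cdot)$ is the right derivative of the convex function $V$, so it is nondecreasing and right-continuous. Hence each nonempty *cell*
$$I_j=\{\theta:\gamma^{j+1}\le a(\theta)<\gamma^j\},\qquad j\in\mathbb Z,$$
is an interval that contains its left endpoint $\theta_j$.

In the *pooling strategy*, every type in $I_j$ takes $(a_j,d_j)=(a(\theta_j),d(\theta_j))$. We call $a_j$ the *level* of the cell. A type with $a(\theta)=0$ takes her own maximizer.

**Lemma 4.1.** *Under the pooling strategy, every type $\theta$ gets at least $\gamma V(\theta)$. For $0<u<v$, at most $\ln(v/u)/\ln(1/\gamma)+2$ cells have level in $[u,v]$.*

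*Proof.* For $\theta\in I_j$ we have $a_j\ge\gamma a(\theta)$. Therefore
$$\theta a_j-d_j=V(\theta_j)+(\theta-\theta_j)a_j\ge\gamma\big(V(\theta_j)+(\theta-\theta_j)a(\theta)\big)\ge\gamma V(\theta).$$
The last step uses $V(\theta_j)\ge\theta_ja(\theta)-d(\theta)$. The count follows from the definition of the cells. ∎

We apply the lemma to a menu whose plans have expected trade probability $q$ and expected transfer $m$.

- A buyer has utility $bq-m$. We take $\theta=b$ and $(a,d)=(q,m)$, so levels are trade probabilities.
- A seller with $s>0$ has utility $s\cdot(m/s-q)$. We take $\theta=1/s$ and $(a,d)=(m,q)$, so levels are payments. We leave out plans with $m<0$, which are never optimal.

The pooling strategy can be played as a $c$-EO strategy. If $V(\theta)=0$, the type is exempt and her plan has utility zero. If $V(\theta)>0$, she samples until her assigned plan satisfies Definition 2.2. This happens almost surely, because $\gamma>c$ and empirical utilities converge uniformly. For price lists on bounded instances, the needed convergence follows from the Glivenko–Cantelli theorem.

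We will sum over cells with the following inequality.

**Lemma 4.2.** *Let $r\ge0$. If $\lambda_1,\dots,\lambda_J\ge0$ have sum at most $T$, and $J\le T/\ln(1/\gamma)+r$, then $\sum_j(1-e^{-\lambda_j})\le\rho(\gamma)T+r$.*

*Proof.* The tangent line at $\lambda=\ln(1/\gamma)$ gives
$$1-e^{-\lambda}\le\big(1-\gamma-\gamma\ln(1/\gamma)\big)+\gamma\lambda .$$
The constant term lies in $[0,1]$. Summing over $j$ proves the claim. ∎

### 4.2 A Power-Law Instance

For small $\alpha>0$ and large $H$, let
$$F(x)=(x/H)^\alpha\quad(0\le x\le H),\qquad G(x)=x^{-1-\alpha}\quad(x\ge1).$$
Put $\kappa=\mathbb E[b]=1+1/\alpha$ and $T=\alpha\ln H$. The *contribution* of a set of leader types is $H^\alpha$ times the gains from trade that they generate. On this scale, the first best is
$$H^\alpha\,\mathtt{FB}\ge\int_1^H\frac{dx}x=\frac T\alpha. \tag{1}$$

**Lemma 4.3.** *Let either trader lead. If the leader types in an interval with endpoints $1\le y\le z\le H$ all take the same plan, their contribution is at most*
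$$\frac{\kappa^\alpha}{\alpha}\big(1-(y/z)^\alpha\big).$$

*Proof.* Within the interval, the trade probability depends only on the follower's type. We may therefore replace the leader's type by its conditional mean.

Suppose the buyer leads. Let $w$ be the mass of the interval and $\bar b$ its mean value. Then $w\bar b=\kappa(y^{-\alpha}-z^{-\alpha})$, and $\bar b\le\mathbb E[b\mid b\ge y]=\kappa y$. The contribution is at most
$$wH^\alpha\,\mathbb E[(\bar b-s)_+]\le\frac{w\bar b^{1+\alpha}}{1+\alpha}\le\frac{(y^{-\alpha}-z^{-\alpha})(\kappa y)^\alpha}{\alpha}.$$

Suppose the seller leads. The mean cost satisfies $\bar s\ge\mathbb E[s\mid s\le z]=z/\kappa$. The contribution is at most
$$(z^\alpha-y^\alpha)\,\mathbb E[(b-\bar s)_+]=(z^\alpha-y^\alpha)\frac{\bar s^{-\alpha}}\alpha\le\frac{(z^\alpha-y^\alpha)(\kappa/z)^\alpha}{\alpha}.$$
Both expressions equal the claimed bound. ∎

*Proof of Theorem 3.1.* Condition on the public randomness, and let the leader use the pooling strategy. Constants in $O(\cdot)$ depend only on $\alpha$ and $\gamma$.

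We claim that, apart from types contributing at most $O(1)$ in total, the leader's types lie in $[1,H]$ and belong to at most $T/\ln(1/\gamma)+O(\sqrt T)$ cells.

*The buyer leads.* Types above $H$ contribute at most $H^\alpha\,\mathbb E[b\,\mathbb I[b>H]]=\kappa$. Types whose plan has $q\le H^{-\alpha}$ contribute at most $\mathbb E[b]=\kappa$. All other types lie in cells with level in $[e^{-T},1]$, and Lemma 4.1 gives the claim.

*The seller leads.* Types $s\le1$ have mass $H^{-\alpha}$, so they contribute at most $\kappa$. From now on, we view cells as sets of costs and intersect them with $(1,H]$.

First consider small payments. A plan with trade probability $q$ creates gains of at most
$$\int_0^q u^{-1/(1+\alpha)}\,du=\kappa q^{1/\kappa}.$$
Each type has nonnegative utility, so her plan satisfies $q\le m/s$. Since $\alpha-1/\kappa=\alpha/\kappa$, the types whose plan has $m\le H^{-\alpha}$ contribute at most
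$$\int_1^H\kappa\Big(\frac{H^{-\alpha}}s\Big)^{1/\kappa}\alpha s^{\alpha-1}\,ds\le\kappa^2 .$$

Next consider large payments, which subsidies make possible. Discard the cells with nonpositive contribution. Let $(q_j,m_j)$ be the plan of a remaining cell $j$, and let $z_j=1/\theta_j$ be its largest cost. Its mean cost $\bar s$ satisfies $q_j\bar s<\mathbb E[b]=\kappa$ and $\bar s\ge z_j/\kappa$. Hence
$$z_jq_j\le\kappa^2. \tag{2}$$

Call such a cell *rich* if $m_j>R$, where $R=\kappa^2e^{\sqrt T}/(1-\gamma)$. Let $j$ and $j'\ge j+2$ be rich. Then $m_{j'}\le\gamma m_j$. The plan of cell $j'$ is optimal for the cost $z_{j'}$, so
$$m_j-z_{j'}q_j\le m_{j'}-z_{j'}q_{j'}\le\gamma m_j .$$
Together with (2), this gives
$$z_{j'}q_j\ge(1-\gamma)m_j>\kappa^2e^{\sqrt T}\ge e^{\sqrt T}z_jq_j .$$
Thus $z_{j'}>e^{\sqrt T}z_j$. All the $z_j$ lie in $(1,H]$, so there are at most $2(\ln H/\sqrt T+1)=O(\sqrt T)$ rich cells.

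The cells not yet accounted for have level in $[e^{-T},R]$. By Lemma 4.1, there are at most $T/\ln(1/\gamma)+O(\sqrt T)$ of them. This proves the claim.

For a cell with endpoints $y_j\le z_j$ in $[1,H]$, put $\lambda_j=\alpha\ln(z_j/y_j)$. These numbers sum to at most $T$. Lemmas 4.2 and 4.3 and (1) now give
$$\frac{\mathtt{GFT}}{\mathtt{FB}}\le\kappa^\alpha\rho(\gamma)+O(T^{-1/2}),$$
uniformly over mechanisms. Finally, $\kappa^\alpha=(1+1/\alpha)^\alpha\to1$ as $\alpha\to0$. Choose $\gamma$ close to $c$, then $\alpha$ small, and then $H$ large. ∎

### 4.3 A Mirrored Instance

*Proof of Theorem 3.2.* Let $b_0$ be supported on $[1,H]$, with $\Pr[b_0\ge x]=1/x$ there. Let $s_0$ have distribution function $F_0(x)=1/(1+\ln(H/x))$ on $(0,H]$, with $F_0(0)=0$. Then
$$\mathbb E[b_0\,\mathbb I[b_0\ge x]]=1/F_0(x)\qquad(1\le x\le H). \tag{3}$$
Put $T=\ln(1+\ln H)=-\ln F_0(1)$. The first best of this pair is at least $\int_1^HF_0(x)\,dx/x=T$.

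Let $\eta=1/H$, and use independent copies of $s_0$ and $b_0$ for the two traders.

- The seller is *low*, with cost $s_0$, with probability $\eta$. Otherwise she is *high*, with cost $3H-b_0$.
- The buyer is *high*, with value $3H-s_0$, with probability $\eta$. Otherwise he is *low*, with value $b_0$.

The low–low and high–high pairs give $\mathtt{FB}\ge2\eta(1-\eta)T$. The reflection $x\mapsto3H-x$ exchanges the two traders, so it suffices to bound $\mathtt{Seller}(P)$ for every $P$.

*Low sellers.* Let each of them post a truly optimal listed price, or walk away if none is profitable. An optimal price exists because $P$ is closed and $G$ is upper semicontinuous. As in Section 4.1, this can be played as a $c$-EO strategy.

The profit from a price $p$ equals $p-s$ for $p\le1$. It equals $(1-\eta)(1-s/p)+\eta(p-s)$ for $1\le p\le H$. So it is strictly increasing up to $H$, and the only price at most $H$ that low sellers use is the largest such listed price $p^*$. By (3), their trades with low buyers create at most
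$$\eta\, F_0(p^*)\,\mathbb E[b_0\,\mathbb I[b_0\ge p^*]]\le\eta .$$
Their trades with high buyers create at most $\eta^2\cdot3H=3\eta$.

*High sellers.* A seller with cost $3H-v$ who posts $3H-r$, with $r\in[0,H]$, earns $\eta(v-r)F_0(r)$. No other price is profitable, and each of her trades creates gains of at most $v$. Use the pooling strategy with $\theta=v$, where $M$ consists of the origin and the points $(F_0(r),rF_0(r))$ of these listed prices. We measure gains in units of $\eta(1-\eta)$.

The atom $v=H$ contributes at most $1$. Types whose plan has level at most $F_0(1)$ contribute at most $F_0(1)\,\mathbb E[b_0]=1$. At most $T/\ln(1/\gamma)+2$ cells remain. A cell with endpoints $y\le z$ in $[1,H]$ uses some $r\le y$, because type $y$ has nonnegative utility. By (3), apart from the atom it contributes at most
$$F_0(y)\,\mathbb E[b_0\,\mathbb I[y\le b_0<z]]=1-F_0(y)/F_0(z).$$
Apply Lemma 4.2 with $\lambda=\ln(F_0(z)/F_0(y))$. These cells contribute at most $\rho(\gamma)T+2$ in total.

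Altogether, $\mathtt{Seller}(P)\le\eta(\rho(\gamma)T+8)$. Dividing by $2\eta(1-\eta)T$ and letting $H\to\infty$ proves the theorem. ∎

## 5 Sparse Lists Match the Lower Bounds

We first show that a proposer rarely skips a listed price for a much less profitable one, which gives Lemma 3.5. We then construct lists with a high score, from the priors in Section 5.2 and from samples in Section 5.3.

### 5.1 Skipping a Listed Price

The next lemma plays the role of the random-walk estimate in [DMS+25, Lemma 4.6]. It uses Doob's maximal inequality for reverse martingales [Doo53] in the following form: the running averages of i.i.d. nonnegative variables with mean $\mu$ ever reach $\lambda>0$ with probability at most $\mu/\lambda$.

**Lemma 5.1.** *Let $P$ be finite, and suppose that a sale at price $p$ pays the seller $t(p)\ge p$. Fix her cost $s$. Let $p_1<p_2<\cdots$ be the listed prices that are at least $s$, and put $u_i=(t(p_i)-s)G(p_i)$. If $u_1>0$, then a $c$-EO seller posts a price above $p_1$ with probability at most $\sum_{i>1}u_i/(cu_1)$.*

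*Proof.* Suppose she posts $p_i$ with $i>1$. Then $t(p_i)>s$, and she has seen a sample of at least $p_i$. Among her samples of at least $p_1$, the fraction that reach $p_i$ is at least
$$\lambda=\frac{c\,(t(p_1)-s)}{t(p_i)-s}.$$
This fraction is a running average of i.i.d. indicators with mean $G(p_i)/G(p_1)$. It ever reaches $\lambda$ with probability at most $u_i/(cu_1)$. Sum over $i$. ∎

*Proof of Lemma 3.5.* First take $t(p)=p$. The gains from trade are at least the seller's profit, which is never negative. By Lemma 5.1, a seller with cost $s$ creates at least $u_1-\frac1c\sum_{i>1}u_i$. This bound also holds when $u_1=0$.

The listed prices in $[s,b]$ are $p_1,\dots,p_N$. Averaging over $s$, and arguing symmetrically for the buyer, we obtain
$$\mathtt{Seller}(P)\ge\mathbb E\Big[\mathbb I[N\ge1]\Big((p_1-s)-\frac1c\sum_{i=2}^N(p_i-s)\Big)\Big],$$
$$\mathtt{Buyer}(P)\ge\mathbb E\Big[\mathbb I[N\ge1]\Big((b-p_N)-\frac1c\sum_{i=1}^{N-1}(b-p_i)\Big)\Big].$$
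If $N=1$, the two integrands sum to $b-s$. If $N\ge2$, then $N\le\frac2c(N-1)$, and they sum to at least
$$-\frac2c(N-1)(b-s)\ge(b-s)\Big(N-\frac4c(N-1)\Big).$$
This proves the first claim.

Now consider the subsidized mechanism, and fix $s$. Let $A(p)=\mathbb E[(b-p)_+]$, which is finite because $\mathtt{FB}$ is. Posting $p$ creates gains $W(p)=(p-s)G(p)+A(p)$. It costs the designer $\delta A(p)$ in expectation, and it gives the seller utility $W(p)-(1-\delta)A(p)$.

Every price she posts has nonnegative expected utility, so it satisfies $W(p)\ge(1-\delta)A(p)\ge0$. This proves the bound on the subsidy. It also shows that posting a price $p<s$ does little harm, since then
$$W(p)\ge(1-\delta)A(s)\ge(1-\delta)W(p_1).$$

For the prices $p_i\ge s$, we have $\delta W(p_i)\le u_i\le W(p_i)$. By Lemma 5.1, she therefore creates at least
$$(1-\delta)\Big(W(p_1)-\frac1{c\delta}\sum_{i>1}W(p_i)\Big),$$
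and this bound is trivial if $W(p_1)=0$. Its average over $s$ is
$$(1-\delta)\,\mathbb E\Big[(b-s)\Big(\mathbb I[N\ge1]-\frac{(N-1)_+}{c\delta}\Big)\Big].$$
Since $\mathbb I[N\ge1]=N-(N-1)_+$, this is at least $(1-\delta)\Psi_{c\delta}(P)$. ∎

### 5.2 Lists from the Priors

Both constructions round a fractional list by systematic sampling [Mad49]. Suppose finitely many prices carry weights $\nu_p\in[0,1]$, and let $L\ge2$. Lay half-open intervals of lengths $\nu_p$ end to end, in increasing order of $p$. Put $p$ in $P$ if its interval meets a uniformly shifted copy of $L\mathbb Z$.

Let $Z=\nu([s,b])$ be the total weight in $[s,b]$. Given $s$ and $b$, the count $N$ is $\lfloor Z/L\rfloor$ or $\lceil Z/L\rceil$, and its mean is $Z/L$. Hence
$$\mathbb E\Psi_c(P)=\frac1L\,\mathbb E\Big[(b-s)\Big(Z-\frac4c(Z-L)_+\Big)\Big]. \tag{4}$$

Write $\mathbb E_x$ for expectation conditioned on $s\le x\le b$. Under this conditioning, $s$ and $b$ remain independent. For every $Y\ge0$, Tonelli's theorem gives
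$$\mathbb E[(b-s)_+Y]=\int F(x)G(x)\,\mathbb E_x[Y]\,dx. \tag{5}$$
So we want weights for which $Z$ has conditional mean at least one and a light conditional tail.

**Lemma 5.2.** *Let $X$ be a finite nonempty set on which $FG>0$. There are weights $\nu_p\in[0,1]$ for $p\in X$ such that:*

1. *$\mathbb E_x[Z]\ge1$ for every $x\in X$;*
2. *$\mathbb E[Z]\le1$;*
3. *$\mathbb E_x[(Z-L)_+]\le Le^{2-L}$ for every $L\ge2$ and every real $x$ with $F(x)G(x)>0$.*

*Proof.* For $x,p\in X$, let
$$K(x,p)=\Pr[s\le p\le b\mid s\le x\le b]=\begin{cases}F(p)/F(x)&p\le x,\\ G(p)/G(x)&p\ge x.\end{cases}$$
Consider the symmetric two-player game in which playing $x$ against $p$ costs $K(x,p)$. Every finite symmetric game has a symmetric mixed equilibrium [Nas51]. Let $\mu$ be one, let $v>0$ be its cost, and put $\nu=\mu/v$. Then
$$\sum_pK(x,p)\,\nu_p\ge1\quad\text{for all }x\in X,\qquad\text{with equality if }\nu_x>0. \tag{6}$$
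This gives item 1. Since $K(x,x)=1$, it also gives $\nu_x\le1$.

Next, for every $u>0$,
$$\sum_{p:\,F(p)\le u}\nu_pF(p)\le u. \tag{7}$$
If the sum is nonzero, this follows from the equality in (6) at the largest $x$ with $\nu_x>0$ and $F(x)\le u$. Taking $u=1$ gives item 2, because $\mathbb E[Z]=\sum_p\nu_pF(p)G(p)$.

For item 3, let $s\le x$ with $F(s)>0$. By (7),
$$\nu([s,x])=\sum_{p\in[s,x]}\nu_pF(p)\Big(\frac1{F(x)}+\int_{F(p)}^{F(x)}\frac{du}{u^2}\Big)\le1+\int_{F(s)}^{F(x)}\frac{du}u=1+\ln\frac{F(x)}{F(s)}.$$
Symmetrically, $\nu([x,b])\le1+\ln(G(x)/G(b))$.

For every distribution, $\Pr[F(s)\le u]\le u$, and likewise for $G(b)$. So given $s\le x\le b$, each logarithm is stochastically dominated by a standard exponential variable. Thus $Z$ is dominated by $2+E_1+E_2$, where $E_1$ and $E_2$ are independent standard exponentials. It follows that
$$\mathbb E_x[(Z-L)_+]\le\int_{L-2}^\infty(1+u)e^{-u}\,du=Le^{2-L}.\qquad∎$$

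*Proof of Lemma 3.6(i).* Fix $\eta\in(0,1)$. The function $FG$ is a product of bounded monotone functions, so it is Riemann integrable on bounded intervals. Hence there are $h>0$ and a finite set $X\subset h\mathbb Z$, on which $FG>0$, such that
$$h\sum_{x\in X}F(x)G(x)-h\ge(1-\eta)\,\mathtt{FB}.$$
Take the weights of Lemma 5.2. For $s\le b$ we have $b-s\ge h(|X\cap[s,b]|-1)$. Items 1 and 2 then give
$$\mathbb E[(b-s)Z]\ge h\sum_{x\in X}F(x)G(x)\,\mathbb E_x[Z]-h\,\mathbb E[Z]\ge(1-\eta)\,\mathtt{FB}.$$
By (4), (5) and item 3,
$$\mathbb E\Psi_c(P)\ge\Big(\frac{1-\eta}L-\frac{4e^{2-L}}c\Big)\mathtt{FB}.$$

Set $L=\Lambda(c)-1$ and $y=7+\ln(1/c)$. The tangent to $\ln y$ at $y=7$ shows that $L+1=y-2+2\ln y<9y/7$. Therefore
$$\frac{4e^{2-L}}c=\frac4{e^2y^2}<\frac{49}{81y^2}<\frac1L-\frac1{L+1}.$$
For small $\eta$, we conclude that $\mathbb E\Psi_c(P)\ge\mathtt{FB}/\Lambda(c)$. Some realization of $P$ attains this bound. ∎

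### 5.3 Lists from Samples

A cost sample is a *record low* if it is smaller than all earlier cost samples. A value sample is a *record high* if it is larger than all earlier value samples. The designer proceeds as follows.

1. For each record high $\beta$, mark the largest record low that is at most $\beta$, if there is one.
2. Sort the distinct marked prices. List every $k$-th one, starting from a uniformly random offset.

*Proof of Lemma 3.6(ii).* The second step is the rounding of Section 5.2, with weight one on each marked price and $L=k$. So (4) holds, where $Z$ counts the marked prices in $[s,b]$ and expectations include the designer's samples. Fix $x$ and condition on $s\le x\le b$.

*The mean of $Z$.* Suppose that some cost sample is at most $x$ and some value sample is at least $x$. The first such samples, $r$ and $\beta$, are records. They are independent copies of $s$ and $b$ under the conditioning. So $[r,\beta]\subseteq[s,b]$ with probability at least $1/4$. The price marked by $\beta$ lies in $[r,\beta]$. By (5),
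$$\mathbb E[(b-s)Z]\ge\mathtt{FB}_n/4\ge\mathtt{FB}/8 .$$

*The tail of $Z$.* Let $Y_1$ count the record lows in $(s,x]$, and let $Y_2$ count the record highs in $[x,b)$. These variables are independent. At most $1+Y_1$ marked prices lie in $[s,x]$. For consecutive marked prices $p<p'$, the interval $[p,p')$ contains a record high. So at most $1+Y_2$ marked prices lie in $(x,b]$, and $Z\le2+Y_1+Y_2$.

We bound $Y_1$ by a classical fact about records. Extend the stream of cost samples to an infinite one. Write $s$ and the samples that are at most $x$ as nondecreasing images $Q(U_0),Q(U_1),\dots$ of independent uniform variables. Each record counted by $Y_1$ comes from a record low of $U_1,U_2,\dots$ that exceeds $U_0$. The $j$-th record low of a uniform sequence is a product of $j$ independent uniforms, with mean $2^{-j}$. Hence $\Pr[Y_1\ge j]\le2^{-j}$, and the same holds for $Y_2$.

Comparing with two independent geometric variables gives $\Pr[Y_1+Y_2\ge j]\le(j+2)2^{-j-1}$. Summing over $j\ge k-1$,
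$$\mathbb E_x[(Z-k)_+]\le(k+2)2^{1-k}\le4k\,2^{-k}\le c/64 .$$
By (4) and (5), $\mathbb E\Psi_c(P)\ge\frac1k\big(\frac18-\frac1{16}\big)\mathtt{FB}=\mathtt{FB}/(16k)$. ∎

## References

[AK98] V. R. Anshuman and A. Kalay. Market making with discrete prices. *Review of Financial Studies*, 1998.

[BBC21] S. Balseiro, O. Besbes, and F. Castro. Mechanism design under approximate incentive compatibility. arXiv:2103.03403.

[BD21] L. Blumrosen and S. Dobzinski. (Almost) efficient mechanisms for bilateral trading. *Games and Economic Behavior*, 2021.

[BDK21] M. Babaioff, S. Dobzinski, and R. Kupfer. A note on the gains from trade of the random-offerer mechanism. Preprint, 2021.

[BWZ26] X. Bei, W. Wu, and S. Zhou. The power of simple mechanisms: A tight $e$-approximation for gains from trade in matching markets. arXiv:2609.37997.

[CGK+17] R. Colini-Baldeschi, P. Goldberg, B. de Keijzer, S. Leonardi, and S. Turchetta. Fixed price approximability of the optimal gain from trade. arXiv:1710.08394.

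[DMS+25] Y. Deng, J. Mao, B. Sivan, K. Wang, and J. Wu. Approximately efficient bilateral trade with samples. arXiv:2502.13122.

[DMSW22] Y. Deng, J. Mao, B. Sivan, and K. Wang. Approximately efficient bilateral trade. *STOC*, 2022.

[Doo53] J. L. Doob. *Stochastic Processes*. Wiley, 1953.

[Fei22] Y. Fei. Improved approximation to first-best gains-from-trade. *WINE*, 2022.

[Hol84] B. Holmström. On the theory of delegation. In *Bayesian Models in Economic Theory*, 1984.

[Jo26] S. Jo. Tighter bounds for the random-offerer mechanism in bilateral trade. arXiv:2607.13959.

[LQRW26] Z. Liu, Y. Qin, Z. Ren, and Z. Wang. Second-best bilateral trade is 1/2 efficient. arXiv:2606.03849.

[Mad49] W. G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 1949.

[MS83] R. B. Myerson and M. A. Satterthwaite. Efficient mechanisms for bilateral trading. *Journal of Economic Theory*, 1983.

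[Nas51] J. Nash. Non-cooperative games. *Annals of Mathematics*, 1951.

[SLW26] Q. Shi, S. Liu, and Z. Wan. Sample complexity of the second-best bilateral trade. arXiv:2608.25303.

## A Omitted Proofs

### A.1 Proof of Proposition 3.4

The claim is trivial for $c\ge1/2$, so let $c<1/2$. By the Lebesgue density theorem and Fubini's theorem, there is a point $x_0>0$ such that, almost surely, either $x_0\notin P$ or $P$ has density one at $x_0$. Let $s$ be uniform on $[x_0,x_0+h]$ and $b$ uniform on $[x_0+2h,x_0+3h]$. Then $\mathtt{FB}=2h$.

Since $P$ is closed, for small enough $h$ one of the following holds with probability at least $1-c/2$.

- The list misses $[x_0,x_0+3h]$. Then the proposer walks away.
- For each proposer, the list contains a price that is accepted with some probability $q\in(c,6c/5)$.

In the second case, consider a seller with cost $x_0+h\sigma$. The price with acceptance probability $q$ earns her $h(3-q-\sigma)q$. This expression increases on $q\in[0,1]$, so no price earns more than $h(2-\sigma)$. The listed price earns at least $qh(2-\sigma)>ch(2-\sigma)$.

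As in Section 4.1, every seller can therefore post that price in a $c$-EO strategy. The gains from trade are then at most $\frac52hq\le\frac32c\,\mathtt{FB}$. The buyer's case is symmetric. The remaining event contributes at most $\frac c2\mathtt{FB}$, so $\mathtt{GFT}\le2c\,\mathtt{FB}$. ∎
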